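# Bounding the Regret of Readout Model Switching with a Single Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Readout model switching scores a representation by the codelength of a mixture over sequences of plug-in predictors. Its theoretical support is a regret bound for exponential families due to Li, Bornschein and Hutter. In this paper, we give a short proof of that bound, with the same constant, for every switching prior and for the data-dependent best sequence of models. One Taylor expansion and one conditional expectation replace the separate analyses of the hindsight fit and the plug-in forecasts. The randomness of the best sequence, which the original argument overlooks, is handled by exchanging neighbouring observations. We also state a tail condition that the original statement omits, and show that the bound is false without a condition of this kind.

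## 1 Introduction

Prequential coding measures a model by its accumulated loss when each observation is predicted from the earlier ones (Dawid, 1984; Rissanen, 1984). Li et al. (2023) use it to evaluate representations, with a code that switches among $K$ readout models. Their Theorem 1 bounds the expected regret of this code by the cost of describing the best model sequence, plus $\frac12\max_k c_k\log N+O(1)$. The constant $c_k$ compares two covariances of the sufficient statistic of model $k$.

The original proof keeps one term of the mixture and splits the resulting regret in two. The gain from fitting in hindsight is treated by a Cauchy sequence argument, which rests on a limit theorem of Grünwald & de Rooij (2005). The loss from forecasting is treated by expanding a KL divergence, without control of the remainder. This expansion also treats the best sequence as non-random, although it depends on the observations being predicted.

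In this paper, we observe that the two parts are governed by the same linear statistic. Given the first $t$ observations, the expected hindsight log-likelihood ratio at time $t$ is $(t-1)/N$ times the forecast log-likelihood ratio, up to errors with a bounded total. No separate analysis of the hindsight fit is then needed. The bound follows at once if the sequence is non-random, or if one model is best at almost every data point. In the remaining case, a short symmetry argument shows that the bound holds with a margin linear in $N$.

We make three contributions:

1. We prove the regret bound using only basic properties of exponential families and standard inequalities. No earlier result on regret or redundancy is used.
2. We identify a tail condition missing from the statement and verify it in the usual settings. These include the setting of the limit theorem on which the original proof rests.
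3. We show that keeping one term of the mixture cannot give the stated constant, so the symmetry argument fills a real gap.

## 2 Background

**Exponential Families.** Each readout model is a minimal regular exponential family
$$M_k(x;\theta)=h_k(x)\exp\big(\theta^\top T_k(x)-A_k(\theta)\big),\qquad h_k>0 .$$
We use the following facts (Barndorff-Nielsen, 1978). The function $A_k$ is smooth, and its Hessian is the positive definite covariance of $T_k$ under the model. The mean map $\nabla A_k$ is a diffeomorphism onto the open mean value parameter space. If the sample mean of $T_k$ lies in that space, it is the mean parameter of the Maximum Likelihood (ML) estimate.

**Plug-in Codes and Switching.** Grünwald & de Rooij (2005) found the variance-ratio constant for a single one-parameter family, and our Taylor expansion follows their idea. To avoid infinite codelengths they use the *smoothed* ML estimator, with mean parameter $(n_0\mu_0+\sum_{t\le n}T(x_t))/(n_0+n)$ for a fixed mean parameter $\mu_0$ and $n_0>0$. Their Theorem 2, which Li et al. (2023) invoke, assumes that $T$ takes finitely many values. Grünwald & Kotłowski (2010) give a corresponding lower bound for general plug-in codes. For switching strategies and priors on expert sequences, see Herbster & Warmuth (1998) and Koolen & de Rooij (2013).

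Our other tools are classical too. Comparing in-sample and out-of-sample likelihoods by linearization is familiar from Stone (1977). Truncation at level $n$ comes from the theory of complete convergence (Hsu & Robbins, 1947; Erdős, 1949). Exchanging observations in pairs is the symmetrization device of Vapnik & Chervonenkis (1971), which we combine with the usual variational lower bound on a mixture.

## 3 Bounding the Regret of Readout Model Switching

**Readout Model Switching.** Let $x_1,x_2,\dots$ be i.i.d. with law $P$, and write $x^n=(x_1,\dots,x_n)$. Let $p$ be any prior on sequences $\xi\in\{1,\dots,K\}^N$. The switching code has length $-\log Q$, where
$$q_{k,t}=M_k\big(x_t;\hat\theta_k(x^{t-1})\big),\qquad q(\xi)=\prod_{t=1}^N q_{\xi_t,t},\qquad Q=\sum_\xi p(\xi)\,q(\xi).$$
As in Lemmas 2 and 3 of Li et al. (2023), the best sequence $\xi^*$ is the one whose forecasts fit the data best. That is, $\xi^*_t=\arg\max_k q_{k,t}$, with ties going to the smallest index.

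Assume that $\mu_k^*=\mathbb E_P[T_k]$ lies in the mean value parameter space of $M_k$, and that $\mathrm{Cov}_P[T_k]$ is finite. Let $\theta_k^*$ be the corresponding natural parameter, and put
$$V_k=\mathrm{Cov}_{M_k(\cdot;\theta^*_k)}[T_k],\qquad c_k=\mathrm{Tr}\big(V_k^{-1}\mathrm{Cov}_P[T_k]\big),$$
$$\delta^k_n=\frac1n\sum_{t=1}^nT_k(x_t)-\mu_k^*,\qquad \Lambda^k_{n,t}=\log\frac{M_k(x_t;\hat\theta_k(x^n))}{M_k(x_t;\theta_k^*)}.$$
Thus $\Lambda^k_{t-1,t}$ scores a forecast, and $\Lambda^k_{N,t}$ scores the hindsight fit.

**Estimators.** The ML estimate need not exist on short or atypical samples, so a convention is required. Fix an integer $n_1\ge1$, and fix $r\in(0,1]$ such that the closed ball of radius $2r$ around each $\mu^*_k$ lies in the mean value parameter space. Let $F_n^k$ be the event that $n<n_1$ or $|\delta_n^k|>r$.

We allow any estimator that is symmetric in the sample and whose mean parameter, outside $F^k_n$, is within $rn_1/n$ of the sample mean. This includes exact ML and, for large $n_1$, smoothed ML. The forecasts and the hindsight fit may use different estimators of this kind.

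We require the exceptional samples to contribute a bounded total:
$$\sum_{t=1}^N(\tau_{t-1,t}+\tau_{N,t})=O(1),\qquad\text{where}\quad \tau_{n,t}=\sum_{k=1}^K\mathbb E\big[|\Lambda^k_{n,t}|\,\mathbf 1_{F^k_n}\big].\tag{T}$$

**Regret Bound.** We can now state the result.

**Theorem 1.** *In the setting above, including (T),*
$$
\begin{aligned}
R(N)&:=\mathbb E\Big[\sum_{t=1}^N\log M_{\xi_t^*}\big(x_t;\hat\theta_{\xi^*_t}(x^N)\big)-\log Q\Big]\\
&\le-\mathbb E[\log p(\xi^*)]+\frac12\max_kc_k\,\log N+O(1).
\end{aligned}
$$
*The $O(1)$ term does not depend on $p$. The same bound holds with any non-random sequence in place of $\xi^*$.*

Appendix A.1 contains the proof. The inequality is that of Li et al. (2023), but condition (T) does not appear in their statement. It concerns only the samples on which their Taylor approximation is unavailable. As the next section shows, the statement is false if (T) is simply dropped.

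## 4 Examples

**Failure without a Tail Condition.** Take $K=1$. For the Bernoulli family and a fair coin, exact ML assigns probability zero to $x_2$ whenever $x_2\ne x_1$. The expected regret is infinite.

Neither smoothing nor a start-up phase is enough in general. Let $M(x;\theta)\propto e^{\theta x-x^4}$, and let $P$ be Student's law with four degrees of freedom. Its third absolute moment is finite and its fourth is infinite. Laplace's method gives $|\theta|\asymp|\mu|^3$ and $A(\theta)\asymp\mu^4$ as the mean $\mu$ tends to $\pm\infty$. Hence
$$-\Lambda_{n,n+1}=A(\hat\theta)-A(0)-\hat\theta x_{n+1}$$
has expectation $+\infty$ for every $n\ge1$, with or without smoothing.

**Settings where the Condition Holds.** Condition (T) can be checked one model at a time, so we drop the index $k$.

1. *The statistic takes finitely many values.* Use smoothed ML for forecasts, and exact ML in hindsight with boundary limits allowed. The log-ratios $\Lambda$ are bounded above, since each value of $T$ has positive probability under $\theta^*$. Each estimator maximizes a weighted log-likelihood, so the corresponding weighted sum of log-ratios is nonnegative. The total weight is $O(n+1)$, and every value being scored has weight bounded away from zero. Hence $|\Lambda_{n,t}|=O(n+1)$. Since $\Pr(F_n)$ decays exponentially, (T) follows.

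2. *The statistic has all moments.* Now $\Pr(F_n)$ decays faster than any power of $n$. By Cauchy–Schwarz, (T) holds whenever $\mathbb E\Lambda_{n,t}^2$ is bounded by a polynomial in $n$. This covers smoothed ML in the Poisson, geometric, exponential and Gaussian families, where $\hat\theta$ and $A(\hat\theta)$ are bounded by polynomials in $n$ and $|\delta_n|$.

3. *ML is restricted to a compact parameter set with $\theta^*$ in its interior.* Here finite covariance suffices, for any family. Indeed, $|\Lambda_{n,t}|\le C(1+|T(x_t)-\mu^*|)$. The moment bounds (3) and (4) in the appendix, which do not use (T), then give $\tau_{N,t}=O(1/N)$ and $\sum_n\tau_{n,n+1}<\infty$.

**One Term of the Mixture is Not Enough.** Let the alphabet be $\{0,1,2,3\}$, and let $P$ be uniform on $\{1,2,3\}$. For $k=1,2,3$, model $k$ gives probability $\mu$ to the symbol $k$, probability $(1-\mu)/10$ to each other nonzero symbol, and the rest to $0$. Then $T_k=\mathbf 1\{x=k\}$, $\mu_k^*=1/3$ and $c_k=1$.

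Use ML restricted to $\mu\in[1/4,1/2]$, so that (T) holds and $\xi_t^*=x_t$. The estimate $\hat\mu_n$ has mean $1/3$ and variance $2/(9n)$, up to exponentially small errors. Therefore
$$\mathbb E\big[-\Lambda^{\xi^*_{n+1}}_{n,n+1}\big]=\mathbb E[-\log(3\hat\mu_n)]=\frac1n+O(n^{-3/2}).$$
These terms sum to $\log N+O(1)$, whereas Lemma 3 of Li et al. (2023) would give $\frac12\log N$. By our Lemma 3 below, replacing $Q$ with $p(\xi^*)q(\xi^*)$ also yields the coefficient $1$ in place of $\frac12$. Any proof of Theorem 1 must therefore use other terms of the mixture.

## 5 Conclusions & Future Works

We derived the regret bound for readout model switching from one linearization of the log-likelihood ratio, together with an exchange argument for the case where no model is best everywhere. The proof applies in any dimension and to any prior. It would be useful to have a similar argument for the best sequence under a limit on the number of switches. There the choice at time $t$ depends on later observations, and our conditioning step no longer applies.

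## A Appendix

### A.1 Proof of Regret Bound

Constants, written $C$ or $O(\cdot)$, do not depend on $n$, $t$, $N$ or $p$. We may assume that $\mathbb E\log p(\xi^*)$ is finite, since otherwise there is nothing to prove. Adding and subtracting $\log\big(p(\xi^*)q(\xi^*)\big)$ gives
$$R(N)=-\mathbb E[\log p(\xi^*)]+G-S,\tag{1}$$
where
$$G=\sum_{t=1}^N\mathbb E\big[\Lambda^{\xi_t^*}_{N,t}-\Lambda^{\xi^*_t}_{t-1,t}\big],\qquad S=\mathbb E\log\frac{Q}{p(\xi^*)q(\xi^*)}\ge0 .$$
When working with one model we drop its index, and write $Z_t=T(x_t)-\mu^*$ and $\langle a,b\rangle=a^\top V^{-1}b$.

**Lemma 2 (Linearization).** *There is a summable sequence $\varepsilon_n\ge0$ such that, for each model, $n\ge1$ and $t\le n+1$,*

*(i) $\mathbb E\big|\Lambda_{n,t}-\langle\delta_n,Z_t\rangle\big|\le C/n+\tau_{n,t}$, and in particular $\mathbb E|\Lambda_{n,n+1}|\to0$;*

*(ii) $\mathbb E[-\Lambda_{n,n+1}]\le c/(2n)+\varepsilon_n$.*

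*Proof.* We may assume $n\ge n_1$, by enlarging $C$ and finitely many $\varepsilon_n$. Outside $F_n$ we have $\Lambda_{n,t}=u^\top Z_t-B$, where $u=\hat\theta(x^n)-\theta^*$ and $B=A(\theta^*+u)-A(\theta^*)-u^\top\mu^*$. Taylor's theorem on the ball of radius $2r$ around $\mu^*$ gives
$$u=V^{-1}\delta_n+O\big(|\delta_n|^2+n^{-1}\big),\qquad B=\tfrac12\langle\delta_n,\delta_n\rangle+O\big(|\delta_n|^3+n^{-3/2}\big).\tag{2}$$

(i) Let $m_n=\min(|\delta_n|,|\delta_n|^2)$. Using (2) outside $F_n$, and $|\delta_n|\le m_n/r$ on $F_n$, we obtain
$$|\Lambda_{n,t}-\langle\delta_n,Z_t\rangle|\le C(1+|Z_t|)(m_n+n^{-1})+|\Lambda_{n,t}|\mathbf 1_{F_n}.$$
Let $\delta'$ be $\delta_n$ with the summand $Z_t/n$ removed, if it is present. Then $\delta'$ is independent of $Z_t$, $\mathbb E|\delta'|^2\le C/n$, and $m_n\le4|\delta'|^2+2|Z_t|/n$. Hence
$$\mathbb E[(1+|Z_t|)\,m_n]\le C/n,\tag{3}$$
which proves (i).

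(ii) The vector $Z_{n+1}$ is centred and independent of $x^n$, and $\mathbb E\langle\delta_n,\delta_n\rangle=c/n$. So (2) gives
$$\mathbb E[-\Lambda_{n,n+1}]\le\frac c{2n}+C\,\mathbb E\min(|\delta_n|^3,1)+Cn^{-3/2}+\tau_{n,n+1}.$$
By (T), it remains to show that
$$\sum_n\mathbb E\min(|\delta_n|^3,1)<\infty.\tag{4}$$
For centred i.i.d. real variables, the inequality of Rosenthal (1970) states that $\mathbb E|\sum_{s\le n}Y_s|^3\le C\big((n\mathbb EY_1^2)^{3/2}+n\mathbb E|Y_1|^3\big)$. Apply it coordinatewise to $Z_s\mathbf 1\{|Z_s|\le n\}$, after subtracting the mean, whose norm is at most $\mathbb E|Z_1|^2/n$. This yields
$$\mathbb E\min(|\delta_n|^3,1)\le n\Pr(|Z_1|>n)+Cn^{-3/2}+Cn^{-2}\,\mathbb E\big[|Z_1|^3\mathbf 1\{|Z_1|\le n\}\big].$$
For $z>0$ we have $\sum_{n<z}n\le z^2$ and $z^3\sum_{n\ge z}n^{-2}\le2z^2$. The sum in (4) is therefore at most $C(1+\mathbb E|Z_1|^2)$. ∎

**Lemma 3 (Removing the hindsight fit).** *If each $\xi^*_t$ is a function of $x^t$, then*
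$$G=\sum_{t=1}^N\Big(1-\frac{t-1}N\Big)\,\mathbb E\big[-\Lambda^{\xi_t^*}_{t-1,t}\big]+O(1).$$

*Proof.* The statistics $Z_{t+1},\dots,Z_N$ are centred and independent of $x^t$. So for each model, with $\delta_0=0$,
$$\mathbb E\big[\langle\delta_N,Z_t\rangle\mid x^t\big]=\frac{t-1}N\langle\delta_{t-1},Z_t\rangle+\frac1N\langle Z_t,Z_t\rangle .$$
Multiply the identity for model $k$ by $\mathbf 1\{\xi_t^*=k\}$, take expectations, and apply Lemma 2(i) to both sides. The factor $(t-1)/N$ turns the error $C/(t-1)$ into $C/N$, and it vanishes at $t=1$. Summing over $k$ gives
$$\Big|\mathbb E\Lambda^{\xi_t^*}_{N,t}-\frac{t-1}N\,\mathbb E\Lambda^{\xi^*_t}_{t-1,t}\Big|\le C\big(N^{-1}+\tau_{N,t}+\tau_{t-1,t}\big).$$
Now sum over $t$ and use (T). ∎

Let $W(x)$ be the set of indices $k$ that maximize $M_k(x;\theta_k^*)$, and let $\beta=\min_k\Pr(k\notin W(x_1))$.

**Lemma 4 (Exchanging neighbours).** *If $\xi^*$ is the best sequence and $\beta>0$, there is $\gamma>0$ such that $S\ge\gamma N$ for all large $N$, uniformly in $p$.*

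*Proof.* Write $\mathbf x=x^N$. For a set $\sigma$ of odd times $t<N$, let $\sigma\mathbf x$ be the sample with $x_t$ and $x_{t+1}$ exchanged for each $t\in\sigma$. It has the same law as $\mathbf x$. The estimators are symmetric, so an exchange at $t$ affects the forecasts, and hence $\xi^*$, only at times $t$ and $t+1$.

Given $a\in(0,1)$, call an odd $t<N$ *good* if

- (a) the exchange at $t$ changes $\xi_t^*$, and
- (b) both before and after this exchange, $q_{k,s}\ge a\,q_{j,s}$ for all $j,k$ and $s\in\{t,t+1\}$.

The set $I$ of good times is the same for $\mathbf x$ and for every $\sigma\mathbf x$.

We first show that $I$ is large. By Lemma 2(i), $\log q_{k,t}-\log M_k(x_t;\theta_k^*)\to0$ in probability, so $\Pr(\xi_t^*\in W(x_t))\to1$. After the exchange, the choice at time $t$ thus lies in $W(x_{t+1})$ with probability tending to one. Before the exchange, it is independent of $x_{t+1}$, and lies outside $W(x_{t+1})$ with probability at least $\beta$. Hence (a) has probability at least $\beta-o(1)$. The variables $\log q_{k,t}$ are tight, so we can fix $a$ such that (b) fails with probability at most $\beta/2$. It follows that $\mathbb E|I|\ge\beta N/5$ for large $N$.

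By (a), the sequences $\xi^\sigma:=\xi^*(\sigma\mathbf x)$ with $\sigma\subseteq I$ are distinct. By (b), on the original sample they satisfy $q(\xi^\sigma)\ge a^{2|\sigma|}q(\xi^*)$. Keep these terms of $Q$, and apply Jensen's inequality with the probability weights
$$w_\sigma=a^{2|\sigma|}(1+a^2)^{-|I|}\,\mathbf 1\{\sigma\subseteq I\}.$$
This gives
$$\log\frac Q{q(\xi^*)}\ge\log\sum_{\sigma\subseteq I}a^{2|\sigma|}p(\xi^\sigma)\ge|I|\log(1+a^2)+\sum_\sigma w_\sigma\log p(\xi^\sigma).$$
For each fixed $\sigma$, the involution $\mathbf x\mapsto\sigma\mathbf x$ preserves both the law of the sample and $w_\sigma$. Therefore $\mathbb E[w_\sigma\log p(\xi^\sigma)]=\mathbb E[w_\sigma\log p(\xi^*)]$, and the last sum has expectation $\mathbb E\log p(\xi^*)$. We conclude that $S\ge\log(1+a^2)\,\mathbb E|I|$. ∎

*Proof of Theorem 1.* By (1), it suffices to bound $G-S$.

If $\xi^*$ is non-random, Lemmas 3 and 2(ii) give
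$$G\le\sum_{n=1}^{N-1}\Big(\frac{\max_kc_k}{2n}+\varepsilon_n\Big)+O(1)=\frac12\max_kc_k\,\log N+O(1),\tag{5}$$
and $S\ge0$ finishes the proof. Now let $\xi^*$ be the best sequence.

If $\beta=0$, some fixed model $j$ lies in $W(x_t)$ almost surely. Then $M_{\xi_t^*}(x_t;\theta^*_{\xi^*_t})\le M_j(x_t;\theta_j^*)$, while $q_{\xi_t^*,t}\ge q_{j,t}$. Hence $\Lambda^{\xi_t^*}_{t-1,t}\ge\Lambda^j_{t-1,t}$, and (5) holds again.

If $\beta>0$, Lemmas 3 and 2(i) give $G=o(N)$, while Lemma 4 gives $S\ge\gamma N$. Thus $G-S\le0$ for all large $N$. ∎
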